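\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linktocpage]{hyperref}

\newcommand\inv{^{-1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{theorem}{Theorem}[section]
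\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem \ref{thm-main}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A sharp, architecture-independent tradeoff between universality and learnability of symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Portilheiro showed that an ansatz of equivariant functions cannot both be universal and identify symmetries, provided that it has a ``symmetry non-uniqueness'' and that this depends continuously on the group. We remove both provisos for neural networks. Let $G$ be a closed group of affine symmetries, and $D(G)$ the commutator subgroup of the identity component of its real Zariski closure. If equivariant networks converge to $f$ while their groups converge to $G$, then $f$ is also $D(G)$-equivariant. This holds, with no bound on size, for every architecture with o-minimal gates and for a second class that allows sine activations. For proper actions we show that the second class meets no other obstruction. In particular, within a faithful proper action a discrete group can escape the tradeoff exactly when it is virtually abelian. We also extend the abstract theorem to discontinuous non-uniquenesses, with a converse, and classify the discrete Euclidean groups at which o-minimal networks are universal. For a lattice $\Z^d$ in $\R^n$ the condition is $2d\le n$.
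\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
When the symmetry of a learning problem is unknown, one can make the group a trainable part of an equivariant model \cite{ZKF21,Deh21}. Training then produces networks $f_i$ and groups $G_i$, with each $f_i$ equivariant under $G_i$, and one hopes that $(f_i,G_i)$ tends to the true pair $(f,G)$. A pair that can be reached in this way is called \emph{learnable}.

Portilheiro \cite{Por22} found an obstruction. Suppose every $G$-equivariant member of the model class is also equivariant under a larger group $H(G)$; such a map $H$ is a \emph{symmetry non-uniqueness}. If $H$ is continuous, the extra symmetry passes to the limit. The class must then give up either universality or the ability to tell $G$ from $H(G)$. To use this theorem one has to find $H$ for the architecture at hand and check its continuity, and there remains the hope that a better architecture has no such $H$. We ask instead: \emph{at which groups is the tradeoff forced, whatever the architecture?}

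Continuity is a real issue here, because moving the group can defeat a non-uniqueness.

\begin{example}
\label{ex-rolling}
A ReLU network on $\R^2$ has finitely many linear pieces. If it is invariant under the group $\Z$ generated by $x_1\mapsto x_1+1$, it therefore does not depend on $x_1$. Nevertheless, the pair $(\cos 2\pi x_1,\Z)$ is learnable. Let $G_m$ be the group of $m$ rotations about $(0,-m/2\pi)$, and $\vartheta$ the angle at this point measured from the vertical. Then $G_m\to\Z$ and $\cos m\vartheta\to\cos2\pi x_1$, and away from the center $\cos m\vartheta$ can be approximated by $G_m$-invariant ReLU networks.
\end{example}

We show that such devices can only remove a commutative part of the obstruction. The rest survives every limit, even if sine activations are allowed.

\begin{example}
\label{ex-lattices}
A lattice in $\R^d$, $d\ge2$, can be presented by the Gram matrix $x$ of a basis. Properties of the lattice, such as the length of its shortest vector, are invariant under the changes of basis $x\mapsto gxg^\top$ with $g\in\GL_d(\Z)$. Our main theorem implies that the only functions the networks studied here can learn together with this group are functions of $\det x$, that is, of the volume of the unit cell.
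\end{example}

\subsection{Summary of results}
We treat two classes of networks, defined in Section \ref{sec-prelim}. \emph{Tame} networks include all finite circuits made of the usual non-periodic components. \emph{Elementary} networks combine most of these components with sines and cosines. Neither class is required to be equivariant layer by layer.

\begin{definition}[informal]
Let $D(G)$ be the commutator subgroup of the identity component of the real Zariski closure of $G$, and $H(G)$ the closed group generated by $G$ and $D(G)$. Call $G$ \emph{saturated} if $H(G)=G$.
\end{definition}

\begin{informal}[informal]
If $(f,G)$ is learnable by tame or elementary networks, then $f$ is $H(G)$-equivariant. Conversely, if the ambient group acts properly, every continuous $H(G)$-equivariant function is learnable together with $G$ by elementary networks.
\end{informal}

Thus the tradeoff holds at every unsaturated group, with nothing to verify about the architecture beyond its list of gates. For proper actions, a single ansatz avoids it at every saturated group that is determined by its continuous equivariant functions (Corollary \ref{cor-tradeoff}).

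Section \ref{sec-main} states these results, after extending the abstract theorem of \cite{Por22} to discontinuous non-uniquenesses (Theorem \ref{thm-abstract}). Section \ref{sec-nonuniqueness} proves the impossibility half in two steps.
\begin{itemize}
\item \emph{Single networks}. The full symmetry group of a network is saturated. For elementary networks the proof uses differential algebra.
\item \emph{Limits}. Saturated groups form a closed set in the Chabauty topology (Theorem \ref{thm-closed}). This takes the place of continuity, which $H$ does not have.
\end{itemize}
Section \ref{sec-max} proves the converse half. It also describes exactly what tame networks learn under proper actions, and classifies the discrete Euclidean groups to which the device of Example \ref{ex-rolling} applies (Theorem \ref{thm-euclid}).

\subsection{Related work}

\subsubsection{Equivariant networks and their extra symmetries}
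Our framework, including the notions of ansatz, learnable pair and maximal non-uniqueness, is from \cite{Por22}. For a fixed compact group, universal equivariant models are given by Yarotsky \cite{Yar22}, and for crystallographic groups Adams and Orbanz \cite{AO23} give invariant Fourier bases. Maron et al.\ \cite{Mar19} relate failures of universality to closures of permutation groups. \^Ong and B\"okman \cite{OB26} prove a different tradeoff, for attention layers of fixed size. Recent work in which the group is variable or unknown includes \cite{Goe26,Sol26}.

The closest later work we know is that of Hume, Bamberger and Bronstein \cite{HBB26} on ``symmetry slippage.'' They observe that polynomial and rational maps, and analytic maps between representations, extend equivariance from a prescribed group to its Zariski closure. Their group is fixed. Example \ref{ex-rolling} shows that the Zariski closure is no longer forced once the group may move, and our theorem identifies the part of it that is.

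\subsubsection{Limits of groups and differential algebra}
Cooper, Danciger and Wienhard \cite{CDW18} study limits of conjugates of one algebraic subgroup, and show that dimension is preserved. We need limits of groups that are neither conjugate nor algebraic. The idea that algebraic groups have bounded degree up to tori and bounded index goes back to Hrushovski \cite{Hru02}; see also \cite{AMP22}. Lemma \ref{lem-bounded} is a variant of it. Approximation by finite groups was first studied by Turing \cite{Tur38}, and the hyperbolic analogue of Example \ref{ex-rolling} appears in \cite{BC13}.

Our treatment of elementary networks uses the differential forms of Ax \cite{Ax71,Ros76} and the evolutionary vector fields of Lie symmetry theory \cite[Chapter 5]{Olv93}. Restricting the differential equations of a function by means of its discrete symmetries is classical for automorphic functions \cite{Mah69}.

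\section{Preliminaries}
\label{sec-prelim}
A reader who knows algebraic groups and the Chabauty topology needs only Definitions \ref{def-saturated} and \ref{def-networks} and the notation of Section \ref{sec-topology}.

\subsection{Algebra}
For a subgroup $G\le\GL_N(\R)$, let $\bG$ be its Zariski closure in $\GL_N(\C)$. The real points of $\bG$ form a Lie group with finitely many components. We write $Z_G$ for its identity component, which is semialgebraic, and $\fz_G$ for its Lie algebra. Then $\Lie\bG$ is the complexification of $\fz_G$. The subgroup $G\cap Z_G$ has finite index in $G$ and is Zariski dense in the identity component $\bG^0$. The group $Z_G$ increases with $G$, does not change on passing to a subgroup of finite index, and equals $G^0$ if $G$ is closed and semialgebraic.

\begin{definition}
\label{def-saturated}
Let $D(G)=[Z_G,Z_G]$, the connected group with Lie algebra $[\fz_G,\fz_G]$, and let $H(G)$ be the closure of $G\cdot D(G)$ in $\GL_N(\R)$. A closed group $G$ is \emph{saturated} if $D(G)\subseteq G$.
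\end{definition}

Since $H(G)$ and $G$ have the same Zariski closure, $H(G)$ is the smallest saturated group containing $G$. A discrete group is saturated exactly when $Z_G$ is abelian, that is, when $G$ is \emph{virtually abelian} (has an abelian subgroup of finite index).

We use the following classical facts. Algebraic groups are linear and complex unless stated otherwise.
\begin{enumerate}[label=(A\arabic*)]
\item \label{A-chevalley} If $G\le\GL_N(\R)$ is closed with finitely many components and Lie algebra $\fg$, then $[\fz_G,\fz_G]=[\fg,\fg]$, so $G$ is saturated. The commutator subgroup of a connected algebraic group is algebraic, and its Lie algebra is the derived algebra \cite[\S\S2.3, 7.8, 7.9]{Bor91}.
\item \label{A-levi} An algebraic group is a semidirect product $\bR\ltimes\bU$, where $\bU$ is unipotent and $\bR^0=\bS\bT$, with $\bS=[\bR^0,\bR^0]$ semisimple and the torus $\bT$ the connected center of $\bR^0$ \cite{Mos56}. A unipotent algebraic group is the exponential of its Lie algebra.
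\item \label{A-finite} An algebraic group has a finite subgroup meeting all its components \cite[Lemme 5.11]{BS64}. By complexification, so does a compact Lie group.
\item \label{A-jordan} A finite subgroup of $\GL_N(\C)$ has a normal abelian subgroup of index bounded in terms of $N$ (Jordan). A finite subgroup of $\GL_r(\Z)$ has order bounded in terms of $r$ (Minkowski).
\item \label{A-semisimple} There are finitely many conjugacy classes of connected semisimple subgroups of $\GL_N(\C)$, and each such subgroup has finite outer automorphism group.
\item \label{A-abelian} For a commutative algebraic group defined over $\R$, the identity component of the real points is semialgebraically isomorphic to a product of copies of the circle $\T$, of $(\R_{>0},\times)$ and of $(\R,+)$.
\end{enumerate}

\subsection{Convergence of functions and groups}
\label{sec-topology}
Let $X\subseteq\R^n$ be a non-empty open semialgebraic set and $Y\neq0$ a finite-dimensional Euclidean space. Fix a closed semialgebraic \emph{ambient group}
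$$L\le\Aff(\R^n)\times\GL(Y)\le\GL_N(\R),\qquad N=n+1+\dim Y,$$
that preserves $X$. An element of $L$ acts on both inputs and outputs. For example, $X=\R^n$ and $L=\GL_n(\R)\times\GL(Y)$ allows all coupled representations. We call $L$ \emph{proper} if $\{g\in L:gK\cap K\ne\emptyset\}$ is compact for every compact $K\subseteq X$. Examples are compact groups, the Euclidean group $E(n)$, the orthochronous Lorentz group on the open future cone, and the image of $\GL_d(\R)$ acting on positive definite matrices.

Give $F=C(X,Y)$ the topology of uniform convergence on compact sets, with seminorms $\|\cdot\|_K$. The group $L$ acts continuously on $F$ by $(g\cdot f)(x)=gf(g\inv x)$, and $\Sym(f)$ denotes the stabilizer of $f$.

Let $\Gamma$ be the set of closed subgroups of $L$ with the Chabauty topology, which is compact and metrizable \cite{dlH08}. Here $G_i\to G$ means that every $g\in G$ is a limit of elements $g_i\in G_i$, and that every subsequential limit of elements $g_i\in G_i$ lies in $G$. By continuity of the action, the equivariance relation
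$$R=\{(f,G)\in F\times\Gamma:G\le\Sym(f)\}$$
is closed. For any relation $B\subseteq F\times\Gamma$ we write $B_G=\{f:(f,G)\in B\}$, so $R_G$ is the space of continuous $G$-equivariant functions. An \emph{ansatz} is a subset $A\subseteq R$. The pairs in $\overline A$ are \emph{learnable}, and so is any function occurring in such a pair. Note that $\overline A_G$ is a fiber of $\overline A$, and may be larger than the closure of $A_G$.

\subsection{Two classes of networks}
An \emph{o-minimal structure} on the real field is a family of subsets of the spaces $\R^p$, called \emph{definable}. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A set described by a first-order formula in definable sets is definable, and a definable set has finitely many connected components, each definable \cite{vdD98}. The semialgebraic sets themselves form such a structure.

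\begin{definition}
\label{def-networks}
A function $f\in F$ is a \emph{tame network} if its graph is definable in some o-minimal structure.

The \emph{smooth gates} form the smallest class of functions $\R^p\to\R$ that contains the affine functions and is closed under sums, products, $u\mapsto e^u$, $u\mapsto\sin u$, and $u\mapsto\log u$ for $u$ positive on all of $\R^p$. A \emph{feature} is a continuous semialgebraic function on $X$, or the logarithm of a positive one. An \emph{elementary network} is a function $f\in F$ computed from finitely many features by a finite acyclic circuit of smooth gates and ReLUs.

An ansatz is \emph{neural} if each function in it is a tame or an elementary network.
\end{definition}

The exponential and the error function are definable in one o-minimal structure \cite{Spe99}. Hence any finite circuit of affine maps, products, ReLU, max-pooling, sigmoid, tanh, softplus, GELU, softmax and layer normalization (with its usual positive offset) is tame. Elementary networks may use all of these except GELU, together with sine and cosine at any depth.

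\section{The tradeoff without continuity}
\label{sec-main}
We begin in the generality of \cite{Por22}. In the next theorem only, $F$, $\Gamma$, $R$ and $H$ are abstract, and $\overline A$ is the set of limits of nets in $A$. The \emph{cluster set} $\mathcal H(\gamma)$ of a map $H:\Gamma\to\Gamma$ consists of all limits of nets $H(\gamma_i)$ with $\gamma_i\to\gamma$. For metrizable spaces, we call $R$ \emph{lower semicontinuous} if whenever $\delta_i\to\delta$, each $f\in R_\delta$ is a limit of elements $f_i\in R_{\delta_i}$.

\begin{theorem}
\label{thm-abstract}
Let $F$ and $\Gamma$ be convergence spaces, $R\subseteq F\times\Gamma$ closed, and $A\subseteq R$. Let $H:\Gamma\to\Gamma$ be any map with $A_\delta\subseteq R_{H(\delta)}$ for all $\delta$, and fix $\gamma\in\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Delta\subseteq\Gamma$ be such that every net $\gamma_i\to\gamma$ has a subnet along which $H(\gamma_i)$ converges to a point of $\Delta$. Then $\overline A_\gamma\subseteq\bigcup_{\delta\in\Delta}R_\delta$. If $A_\delta\subseteq A_{H(\delta)}$ for all $\delta$, then $\overline A_\gamma\subseteq\bigcup_{\delta\in\Delta}\overline A_\delta$.
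\item Suppose $F$ and $\Gamma$ are metrizable, $\Gamma$ is compact, $R$ is lower semicontinuous, and each $A_\delta$ is dense in $R_{H(\delta)}$. Then
$$\overline A_\gamma=\bigcup_{\delta\in\mathcal H(\gamma)}R_\delta.$$
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $(f_i,\gamma_i)\in A$ converge to $(f,\gamma)$. Along a subnet, $(f_i,H(\gamma_i))\to(f,\delta)$ with $\delta\in\Delta$. These pairs lie in the closed set $R$, and under the additional hypothesis they lie in $A$.

For (b), compactness lets us take $\Delta=\mathcal H(\gamma)$ in (a). Conversely, let $\gamma_i\to\gamma$, $H(\gamma_i)\to\delta$ and $f\in R_\delta$. Choose $f_i'\in R_{H(\gamma_i)}$ tending to $f$, and then $f_i\in A_{\gamma_i}$ within $1/i$ of $f_i'$. The pairs $(f_i,\gamma_i)$ tend to $(f,\gamma)$.
\end{proof}

If $H$ is continuous at $\gamma$, the choice $\Delta=\{H(\gamma)\}$ gives the two implications of \cite[Theorem 3.1]{Por22} that rely on continuity. The hypothesis of (a) is a form of subcontinuity \cite{Ful68}, and on a Chabauty space every $H$ satisfies it with $\Delta=\mathcal H(\gamma)$. The union in (b) cannot in general be replaced by a single symmetry (Example \ref{ex-union}).

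The difficulty is thereby moved to controlling the limit groups. We return to the setting of Section \ref{sec-prelim}, where $H$ is the map of Definition \ref{def-saturated}, and state our main result.

\begin{theorem}
\label{thm-main}
Let $G$ be any closed subgroup of $L$.
\begin{enumerate}[label=(\alph*)]
\item For every neural ansatz $A$,
$$(f,G)\in\overline A\ \Longrightarrow\ (f,H(G))\in R.$$
\item If $L$ is proper and $A$ consists of all pairs in $R$ whose function is an elementary network, then
$$(f,G)\in\overline A\iff(f,H(G))\in R\iff(f,H(G))\in\overline A.$$
\end{enumerate}
\end{theorem}

Part (a) is proved in Section \ref{sec-nonuniqueness} and part (b) in Section \ref{sec-max}. They decide when the two goals of \cite{Por22} are compatible.

\begin{corollary}[Sharp learnability tradeoff]
\label{cor-tradeoff}
For $G\in\Gamma$, consider the following properties of an ansatz:
\begin{enumerate}[label=(\roman*)]
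\item every learnable $G$-equivariant function is learnable together with $G$,
\item the learnable $G$-equivariant functions have no common symmetry in $L\setminus G$.
\end{enumerate}
If $G$ is not saturated, no neural ansatz has both. If $L$ is proper, some neural ansatz has both if and only if $G$ is saturated and $G=\bigcap_{f\in R_G}\Sym(f)$. If moreover $L$ acts faithfully on $X$ and $G$ is discrete, this happens if and only if $G$ is virtually abelian.
\end{corollary}
\begin{proof}
Under (i), Theorem \ref{thm-main}(a) makes every learnable $G$-equivariant function $H(G)$-equivariant, so (ii) forces $H(G)=G$. Also, (ii) implies $G=\bigcap_{f\in R_G}\Sym(f)$. Conversely, under these two conditions the ansatz of Theorem \ref{thm-main}(b) has $\overline A_G=R_G$, which gives (i) and (ii).

For the last claim, we show that an element $h\in L$ fixing all of $R_G$ lies in $G$. Let $x$ have trivial stabilizer in $G$. If $hx\notin Gx$, then summing the $G$-translates of a small bump at $x$ gives $f\in R_G$ with $f(x)\ne0=f(hx)$, which is impossible. So $X$ is covered by the countably many affine subspaces $\{x:hx=gx\}$ for $g\in G$ and $\{x:gx=x\}$ for $g\in G\setminus\{1\}$. One of them is all of $\R^n$, and faithfulness gives $h\in G$.
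\end{proof}

\begin{example}
\label{ex-groups}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In Example \ref{ex-lattices}, $\SL_d(\Z)$ is Zariski dense in $\SL_d$. So $D(G)$ is the image of $\SL_d(\R)$, and the orbits of $H(G)$ are the level sets of the determinant. The congruence subgroups of level $m$ are also Zariski dense, and they tend to the trivial group. Thus $H$ is not continuous.
\item A discrete group of Lorentz transformations that is Zariski dense in the special Lorentz group can only be learned together with functions equivariant under the whole connected Lorentz group, in spacetime dimension at least three.
\item \label{ex-heis} The maps $(x,y,z)\mapsto(x+1,y,z)$ and $(x,y,z)\mapsto(x,y+1,z+x)$ generate a discrete Heisenberg group $G$. Here $D(G)$ consists of all translations in $z$, so an invariant function learnable together with $G$ cannot depend on $z$.
\end{enumerate}
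\end{example}

\begin{remark}
\label{rem-mixing}
Some restriction on gates is necessary, and the two classes of Definition \ref{def-networks} cannot be freely composed. Put $t(y)=\frac1{2\pi}\arccos(\cos2\pi y)$. Where $\sin2\pi y>0$ we have $y-t(y)=\lfloor y\rfloor$. Hence
$$\ReLU(\sin2\pi y)\,\cos2\pi\big(z-x(y-t(y))\big)$$
is invariant under the group of Example \ref{ex-groups}\ref{ex-heis}, although it depends on $z$.
\end{remark}

\section{A non-uniqueness common to all neural ansatzes}
\label{sec-nonuniqueness}
We first show that symmetry groups of networks are saturated, and then that saturation passes to limits.

\subsection{Tame networks}
\begin{proposition}
\label{prop-tame}
If $f$ is a tame network, $\Sym(f)$ has finitely many components and is saturated.
\end{proposition}
\begin{proof}
The set $\{g\in L:\forall x\in X,\ f(gx)=gf(x)\}$ is definable in any structure in which $f$ is. It thus has finitely many components, and \ref{A-chevalley} applies.
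\end{proof}

\subsection{Elementary networks}
With periodic gates $\Sym(f)$ can have infinitely many components, so another argument is needed. The Zariski closure of $\Sym(f)$ need not preserve $f$, but it does preserve the algebraic differential equations that $f$ satisfies. We show that the relevant infinitesimal symmetries of these equations commute.

Let $\Omega\subseteq\R^n$ be open and connected. We work in the fraction field of the ring of complex-valued real-analytic functions on $\Omega$. It carries the derivations $\partial_1,\dots,\partial_n$, whose common kernel is $\C$. Call a subfield $E$ \emph{elementary} if it is reached from $k=\C(x_1,\dots,x_n)$ by finitely many steps, each adjoining an algebraic element, an exponential or a logarithm. Such a field is stable under all $\partial_a$.

\begin{lemma}
\label{lem-derivations}
Let $k\subseteq E'\subseteq E$ be fields, with $E$ elementary and $E'$ stable under all $\partial_a$. Any two $k$-linear derivations of $E'$ that commute with all $\partial_a$ commute with each other.
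\end{lemma}
\begin{proof}
Number the transcendental steps $j=1,\dots,r$. Step $j$ involves a pair $u_j$ and $v_j=e^{u_j}$, of which one is the new generator $t_j$ and the other lies in the preceding field. For a derivation $\delta$ of $E$, put $\omega_j(\delta)=\delta v_j/v_j-\delta u_j$. Then
\begin{equation}
\label{eq-forms}
\omega_j(\partial_a)=0,\qquad\omega_j([\delta,\delta'])=\delta\,\omega_j(\delta')-\delta'\omega_j(\delta).
\end{equation}
A $k$-linear derivation of $E$ is specified freely and uniquely by its values on the transcendence basis $t_1,\dots,t_r$. These values are related to the $\omega_j(\delta)$ by an invertible triangular matrix. So the $k$-linear derivations have an $E$-basis $\delta_1,\dots,\delta_r$ dual to $\omega_1,\dots,\omega_r$. The brackets $[\delta_j,\delta_l]$ and $[\partial_a,\delta_l]$ are $k$-linear and, by \eqref{eq-forms}, killed by every $\omega_j$. They therefore vanish.

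Choose a subset $J$ of indices such that the restrictions $\delta_l|_{E'}$, $l\in J$, form a basis of the $E$-span of all the restrictions. Let $\delta$ be a derivation of $E'$ as in the statement. In characteristic zero it extends to $E$, so $\delta=\sum_{l\in J}c_l\delta_l|_{E'}$ with $c_l\in E$. Commuting with $\partial_a$ gives $\sum_{l\in J}(\partial_ac_l)\delta_l|_{E'}=0$, whence $c_l\in\C$. Thus $\delta$ is the restriction of a constant combination of the $\delta_l$, and any two such combinations commute.
\end{proof}

\begin{proposition}
\label{prop-elementary}
If $f$ is an elementary network, $G=\Sym(f)$ is saturated.
\end{proposition}
\begin{proof}
\emph{Branches.} A continuous semialgebraic function satisfies a non-zero squarefree polynomial equation over $\R[x]$, and is analytic where the leading coefficient and the discriminant do not vanish. So there is a proper algebraic set $\Sigma\subset\R^n$ outside which all features of $f$ are analytic. Let $\Omega$ be one of the finitely many components of $X\setminus\Sigma$. Replacing each ReLU in the circuit by zero or by the identity produces finitely many maps $\phi:\Omega\to Y$. They are analytic on all of $\Omega$, since smooth gates are analytic everywhere, and the coordinates of each lie in an elementary field.

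Call $\phi$ a \emph{branch} if it agrees with $f$ on a non-empty open set. The finitely many closed sets $\{f=\phi\}$ cover $\Omega$, so their interiors are dense in $\Omega$. By continuity, at every point of $\Omega$ the value of $f$ is the value of some branch.

\emph{Differential equations.} Let $\mathcal P$ be the polynomial ring over $\C$ in the $x_a$ and in variables $y_{b,\alpha}$, where $b$ indexes coordinates of $Y$ and $\alpha$ is a multi-index. For an analytic map $\psi$ on a connected open set, let $P[\psi]$ be the result of substituting $\partial^\alpha\psi_b$ for $y_{b,\alpha}$ in $P\in\mathcal P$. The prime ideal $I_\psi=\{P:P[\psi]=0\}$ is unchanged by restricting $\psi$ to an open subset, and is stable under the total derivatives, which we also denote $\partial_a$. For $g\in L$, the chain rule gives an automorphism $P\mapsto P^g$ of $\mathcal P$ such that
\begin{equation}
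\label{eq-jets}
P^g[\psi](x)=P[g\cdot\psi](gx)\qquad\text{for all }\psi.
\end{equation}
It raises neither degree nor order, and the coefficients of $P^g$ are polynomial in the entries of $g$ and $g\inv$. We have $I_{g\cdot\psi}=\{P:P^g\in I_\psi\}$.

If $g\in G$ and $\phi$ is a branch, then $g\cdot\phi$ agrees with $f$ on an open set, and hence with a branch on a smaller one. So $G$ permutes the finitely many ideals of branches. Fix a branch $\phi$. The condition that $P^g\in I_\phi$ for all $P\in I_\phi$ is Zariski closed in $g$, and holds on a subgroup of finite index in $G$. It therefore holds on $Z_G$.

\emph{Infinitesimal symmetries.} For $\xi\in\fz_G$, let $\mathcal L_\xi\psi=\frac{d}{dt}\big|_{0}e^{t\xi}\cdot\psi$. This is a linear differential operator with polynomial coefficients, and $[\mathcal L_\xi,\mathcal L_\eta]=\mathcal L_{[\xi,\eta]}$. Let $\sum_a\xi^a(x)\partial_a$ be the affine vector field of $\xi$, and define a derivation of $\mathcal P$ by
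$$\delta_\xi P=\frac{d}{dt}\Big|_0P^{\exp t\xi}-\sum_a\xi^a(x)\,\partial_aP.$$
Both terms preserve $I_\phi$. By \eqref{eq-jets}, $(\delta_\xi P)[\psi]=\frac{d}{dt}\big|_0P[e^{t\xi}\cdot\psi]$ for all $\psi$. Thus $\delta_\xi$ kills each $x_a$ and commutes with each $\partial_a$.

It follows that $\delta_\xi$ descends to the fraction field $E'$ of $\mathcal P/I_\phi$, which is the field generated over $k$ by the coordinates of $\phi$ and their derivatives. There it is $k$-linear, commutes with the $\partial_a$, and satisfies $\delta_\xi\phi=\mathcal L_\xi\phi$. Consequently $\delta_\xi\delta_\eta\phi=\delta_\xi\mathcal L_\eta\phi=\mathcal L_\eta\mathcal L_\xi\phi$. Lemma \ref{lem-derivations} now gives $\mathcal L_{[\xi,\eta]}\phi=0$ for all $\xi,\eta\in\fz_G$.

\emph{Integration.} Let $\zeta\in[\fz_G,\fz_G]$ and $x\in X\setminus\Sigma$. The analytic curve $e^{t\zeta}x$ stays in $X$, because $Z_G\le L$, and meets $\Sigma$ at a discrete set of times. On each complementary interval it stays in one component $\Omega$, and $e^{-t\zeta}\phi(e^{t\zeta}x)$ is constant for each branch on $\Omega$. So the continuous function $e^{-t\zeta}f(e^{t\zeta}x)$ takes finitely many values on the interval. It is therefore constant there, and hence constant on $\R$. As $X\setminus\Sigma$ is dense, $e^{t\zeta}\in G$ for all $t$.
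\end{proof}

\subsection{Limits of saturated groups}
A limit of connected groups can be disconnected. To keep commutators from escaping into new components, we confine them to groups of bounded degree.

\begin{lemma}
\label{lem-bounded}
There is a constant $J=J(N)$ such that for each saturated $G\le\GL_N(\R)$ there are closed subgroups $G'\le G$ and $M\le\GL_N(\R)$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item $G'$ has index at most $J$ in $G$,
\item $[G',G']\subseteq M$ and $M^0\subseteq G$,
\item any $\dim M+1$ matrix entries satisfy on $M$ a non-zero polynomial relation of degree at most $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
``Bounded'' will mean bounded in terms of $N$. Write $\fz=\fz_G$ and $\fg=\Lie G$, so that $[\fz,\fz]\subseteq\fg\subseteq\fz$. Decompose $\bG=\bR\ltimes\bU$ and $\bR^0=\bS\bT$ as in \ref{A-levi}, and put $\bD=[\bG^0,\bG^0]\supseteq\bS$.

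\emph{Step 1.} The group $\bR$ permutes the at most $N$ weights of $\bT$ on $\C^N$, and an element fixing all of them centralizes $\bT$. By \ref{A-semisimple}, the elements of $\bR$ that centralize $\bT$ and act on $\bS$ by inner automorphisms thus form a subgroup of bounded index. This subgroup is $\bS\mathbf C$, where $\mathbf C$ is the centralizer of $\bR^0$ in $\bR$. Applying \ref{A-finite} to $\mathbf C$ and then Jordan's theorem, we find a finite abelian group $\Phi$ centralizing $\bT$ such that $\bG^0\Phi$ has bounded index in $\bG$.

\emph{Step 2.} We show that, after passing to a subgroup of bounded index, $\Phi$ acts trivially on $(\fz/\fg)_\C$. The group $Z_G/G^0$ is connected and abelian, with Lie algebra $\fz/\fg$. Let $\Lambda\subseteq\fz/\fg$ be the preimage of $(G\cap Z_G)/G^0$ under the exponential map. This is a discrete subgroup, stable under $G$. Write its real span as $\fh/\fg$.

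Now $\bG=G\,\bG^0$, and $\bG^0$ acts trivially on $(\fz/[\fz,\fz])_\C$. Hence $\bG$ preserves $\fg_\C$ and $\fh_\C$, and acts on $(\fh/\fg)_\C$ through a finite subgroup of $\GL(\Lambda)$. By Minkowski's theorem we may assume that $\Phi$ acts trivially on $(\fh/\fg)_\C$.

The quotient $\bG^0/\bT\bD$ is commutative and unipotent, so the exponential identifies it with its Lie algebra. The image of $\fh_\C$ in it is a linear subspace. It contains the image of $G\cap Z_G\subseteq\exp(\fh)G^0$, which is Zariski dense, so it is the whole space. Since $\Lie\bD\subseteq\fh_\C$, this means $\fz_\C=\fh_\C+\Lie\bT$. As $\Phi$ centralizes $\bT$, it acts trivially on $(\fz/\fg)_\C$.

\emph{Step 3.} Put
$$\bG'=\bG^0\Phi,\qquad\bM=[\bG',\bG'],\qquad G'=G\cap\bG',\qquad M=\bM\cap\GL_N(\R).$$
Then (i) holds and $[G',G']\subseteq M$. Both $\bG^0/\bD$ and $\Phi$ are abelian, so $\bM/\bD$ is the product over $\varphi\in\Phi$ of the images of the endomorphisms $b\mapsto\varphi b\varphi\inv b\inv$ of $\bG^0/\bD$. Thus $\bM$ is algebraic, and by Step 2
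$$\Lie\bM=[\fz,\fz]_\C+\sum_{\varphi\in\Phi}(\Ad\varphi-1)\fz_\C\subseteq\fg_\C.$$
Intersecting with the real matrices gives $\Lie M\subseteq\fg$, which proves (ii).

\emph{Step 4.} The group $\bG'/\bS\bU$ is a quotient of the abelian group $\bT\Phi$. Hence $\bS\subseteq\bM\subseteq\bS\bU$, and $\bM=\bS\exp(\mathfrak n)$, where $\mathfrak n=\Lie(\bM\cap\bU)$ consists of nilpotent matrices. On these the exponential is a fixed polynomial. By \ref{A-semisimple}, all the sets $M$ are therefore fibers of one semialgebraic family depending only on $N$. Its parameters are the class of $\bS$, a conjugating matrix, and $N^2$ matrices spanning $\mathfrak n$.

Project this family to any chosen $\dim M+1$ entries. By the Tarski--Seidenberg theorem, the result is described by sign conditions on finitely many polynomials in the parameters and those entries. Specialize the parameters to those of $M$, and multiply the polynomials that do not become identically zero. Off the zero set of this product all signs are locally constant. The projection of $M$ has empty interior, so it lies in that zero set. The product has bounded degree, proving (iii).
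\end{proof}

\begin{theorem}
\label{thm-closed}
A Chabauty limit of saturated subgroups of $\GL_N(\R)$ is saturated.
\end{theorem}
\begin{proof}
Let $G_i\to G$ with $G_i$ saturated, and take $G_i'$ and $M_i$ from Lemma \ref{lem-bounded}. Along a subsequence, $G_i'\to G'$ and $M_i\to M$, and the Lie algebras of the $M_i$ have a common dimension $r$ and converge to an $r$-dimensional subspace $\fm$. Property (ii) gives
$$[G',G']\subseteq M,\qquad\exp\fm\subseteq M\cap G.$$

Given $J+1$ elements of $G$, approximate them by elements of $G_i$. Some two of the approximating sequences lie in the same coset of $G_i'$ infinitely often, so their limits lie in the same coset of $G'$. Hence $G'$ has finite index in $G$, and $D(G)=D(G')$.

For any $r+1$ matrix entries, scale the relations in (iii) to have coefficient vectors of norm one, and take a subsequential limit. This is a non-zero relation valid on $M$. So the Zariski closure of $M$ has dimension at most $r$. As $\fm\subseteq\fz_M$, we get $\fz_M=\fm$, and thus $Z_M\subseteq G$.

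Finally, the commutator map sends $G'\times G'$ into $M$, and hence does the same for their Zariski closures. The connected group $D(G')$ therefore lies in $Z_M$, and $D(G)\subseteq G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
Let $(f_i,G_i)\in A$ converge to $(f,G)$. Along a subsequence, $\Sym(f_i)$ converges to some $\widehat G\in\Gamma$. Each element of $G$ is a limit of elements of $G_i\le\Sym(f_i)$, so $G\le\widehat G$. Since $R$ is closed, $\widehat G\le\Sym(f)$. By Propositions \ref{prop-tame} and \ref{prop-elementary} and Theorem \ref{thm-closed}, $\widehat G$ is saturated. Hence $H(G)\le\widehat G\le\Sym(f)$.
\end{proof}

\begin{remark}
The proof only uses that the elements of $G$, or a set of topological generators, are limits of symmetries of the $f_i$. So it applies to every convergence that respects limit elements in the sense of \cite{Por22}, including convergence of learned generators. It also bounds the error. Suppose $L$ acts trivially on $Y$, $(f_i,G_i)\in A$ and $G_i\to G$. For any $f\in F$ and $h\in H(G)$, and any compact $K$ with $x$ and $hx$ in its interior,
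$$\liminf_i\|f_i-f\|_K\ge\tfrac12|f(hx)-f(x)|.$$
Indeed, every subsequence has a further subsequence with $h_i\in\Sym(f_i)$ tending to $h$, and $f_i(h_ix)=f_i(x)$.
\end{remark}

\section{Maximality of the non-uniqueness}
\label{sec-max}
Throughout this section $L$ is proper. We show that elementary networks have no non-uniqueness beyond $H$, and then turn to tame networks.

\subsection{Definable pooling}
Integration over a group can lead out of a given o-minimal structure, so we symmetrize in another way. A compact set that affinely spans a vector space lies in a unique ellipsoid of least volume. The center of this ellipsoid is interior to the convex hull of the set \cite{Joh48}. By uniqueness it commutes with invertible affine maps and is continuous for the Hausdorff metric.

Given a non-empty compact $K\subseteq X$, fix a continuous semialgebraic $w:X\to[0,1]$ with compact support and $w=1$ on $K$. By properness, $C=\{h\in L:hK\cap\operatorname{supp}w\ne\emptyset\}$ is compact. For $G\in\Gamma$ put
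$$W_G(x)=\max_{h\in G}w(hx).$$
Locally in $x$ only a compact set of $h$ contributes, so $W_G$ is continuous. It is $G$-invariant and equals $1$ on $K$.

\begin{lemma}
\label{lem-pooling}
For $G\in\Gamma$, $p\in F$ and $\epsilon>0$, there is $q\in R_G$ with
$$\|q-p\|_K\le\epsilon+\max_{h\in G\cap C}\|h\inv\cdot p-p\|_K.$$
It is definable in any o-minimal structure in which $G$ and $p$ are.
\end{lemma}
\begin{proof}
Choose $\eta>0$ such that $|h\inv y|\le\epsilon$ for $h\in C$ and $|y|\le\eta$. Where $W_G(x)>0$, the set
$$S(x)=\{0\}\cup\big\{w(hx)\,\big(1,\,h\inv(p(hx)+y)\big):h\in G,\ |y|\le\eta\big\}\subseteq\R\times Y$$
is compact, affinely spans $\R\times Y$, and depends continuously on $x$. For $g\in G$, substituting $hg$ for $h$ shows $S(gx)=(1\oplus g)S(x)$.

Let $(c_0(x),c(x))$ be the center of its least ellipsoid. Then $c_0(x)>0$, and $c(x)/c_0(x)$ is a convex combination of points $h\inv(p(hx)+y)$ with $w(hx)>0$. Put $q=\max(2W_G-1,0)\,c/c_0$, extended by zero. This is continuous and equivariant, and it satisfies the estimate because $W_G=1$ on $K$. The volume of an ellipsoid is semialgebraic in its parameters, so the construction is first-order.
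\end{proof}

\begin{corollary}
\label{cor-pooling}
The relation $R$ is lower semicontinuous. If $G\in\Gamma$ is definable in an o-minimal structure, the functions in $R_G$ definable in that structure are dense in $R_G$.
\end{corollary}
\begin{proof}
Let $f\in R_G$. If $G_i\to G$, apply the lemma to $G_i$ and $p=f$. The maximum tends to zero, since limit points of $G_i\cap C$ lie in $G$. For the second claim, apply the lemma to $G$ and a polynomial $p$ close to $f$ on $CK$. In both cases $K$ and $\epsilon$ are arbitrary.
\end{proof}

\subsection{Maximality for elementary networks}

\begin{proposition}
\label{prop-dense}
If $G\in\Gamma$ is saturated, the $G$-equivariant elementary networks are dense in $R_G$.
\end{proposition}
\begin{proof}
Write $Z=Z_G$. Averaging over the finitely many cosets of $G\cap Z$ is a continuous projection of $R_{G\cap Z}$ onto $R_G$ that preserves elementary networks. So we may assume $[Z,Z]\le G\le Z$.

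\emph{Reduction to one character.} We have $Z/G\cong\T^a\times\R^b$. Let $G_m\le Z$ be the preimage of $m\Z^b$. Then $G\le G_m$ and $G_m\to G$, so $\bigcup_mR_{G_m}$ is dense in $R_G$ by Corollary \ref{cor-pooling}. The compact torus $Z/G_m$ acts continuously on $R_{G_m}\otimes\C$, and by Fej\'er's theorem its eigenvectors span a dense subspace. An eigenvector is a continuous $f:X\to Y\otimes\C$ with
\begin{equation}
\label{eq-eigen}
f(zx)=\chi(z)\,zf(x)\qquad(z\in Z),
\end{equation}
where $\chi:Z\to\T$ is a character trivial on $G$. It suffices to approximate such an $f$ on $K$ by solutions of \eqref{eq-eigen} whose real and imaginary parts are elementary networks.

\emph{Splitting the character.} Apply \ref{A-abelian} to $\bG/[\bG,\bG]$. We obtain a semialgebraic homomorphism from $Z$ onto a product of copies of $\T$, $\R_{>0}$ and $\R$. Its kernel is semialgebraic with identity component $[Z,Z]$, so some power $\chi^\nu$ factors through this product. Characters of $\T$ are semialgebraic. We can therefore write
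$$\chi=\chi_1e^{\ii\ell},\qquad\ell=\ell_0+\sum_{j\ge1}a_j\log\lambda_j,$$
where $a_j\in\R$, the maps $\ell_0:Z\to\R$ and $\lambda_j:Z\to\R_{>0}$ are semialgebraic homomorphisms, and $\chi_1$ is a continuous character with $\chi_1^\nu$ semialgebraic. The graph of $\chi_1$ is a connected component of $\{(z,t):t^\nu=\chi_1^\nu(z)\}$, so $\chi_1$ is itself semialgebraic.

\emph{A phase function.} On $\{W_Z>0\}$ define
$$s_0(x)=\max_{z\in Z:\,w(zx)>0}\Big(-\ell_0(z)-\frac1{w(zx)}\Big),\qquad s_j(x)=\max_{z\in Z}\frac{w(zx)}{\lambda_j(z)}.$$
These are semialgebraic. Both $e^{s_0}$ and $s_j$ are positive, and continuous for the same reason as $W_Z$. Moreover $s_0(zx)=s_0(x)+\ell_0(z)$ and $s_j(zx)=\lambda_j(z)s_j(x)$. Put $\beta=\min(1,\max(4W_Z-1,0))$ and $\rho=\max(2W_Z-1,0)$. Extending products with $\beta$ by zero, set
$$u=\beta s_0+\sum_{j\ge1}a_j\log(\beta s_j+1-\beta).$$
This is a linear combination of features, and $u(zx)=u(x)+\ell(z)$ wherever $\rho(x)>0$.

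The function $\rho e^{-\ii u}f$ thus satisfies \eqref{eq-eigen} with $\chi_1$ in place of $\chi$. That condition is equivariance under a proper semialgebraic group, namely $Z$ acting on $Y\otimes\C$ by $\chi_1(z)z$. Corollary \ref{cor-pooling}, with this as the ambient group, gives a continuous semialgebraic $q$ that satisfies the same condition and is close to $\rho e^{-\ii u}f$ on $K$. Then $\rho e^{\ii u}q$ has elementary real and imaginary parts, satisfies \eqref{eq-eigen}, and is close to $f$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
If $f\in R_{H(G)}$, Proposition \ref{prop-dense} gives elementary $f_i\in R_{H(G)}\subseteq R_G$ tending to $f$, so $(f,G)\in\overline A$. With part (a), this shows $\overline A_G=R_{H(G)}$. Applying this to $H(G)$ and using $H(H(G))=H(G)$ gives the second equivalence.
\end{proof}

In particular, any non-uniqueness $H'$ of this ansatz has $R_{H(G)}\subseteq R_{H'(G)}$ for all $G$. So $H$ is maximal in the sense of \cite[Section 5.1]{Por22}.

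\subsection{Tame networks and Euclidean symmetries}
Fix an o-minimal structure, and let $A$ now consist of all pairs in $R$ with definable function. Each $G\in\Gamma$ lies in a smallest definable closed subgroup $G^{\mathrm{def}}$ of $L$: take one of least dimension, and then with fewest components. Write $\mathcal H$ for the cluster set of the map $G\mapsto G^{\mathrm{def}}$.

\begin{corollary}
\label{cor-tame}
For every $G\in\Gamma$ we have $\overline A_G=\bigcup_{\widehat G\in\mathcal H(G)}R_{\widehat G}$.
\end{corollary}
\begin{proof}
Symmetry groups of definable functions are definable, so $A_G$ is the set of definable members of $R_{G^{\mathrm{def}}}$. Corollary \ref{cor-pooling} then supplies the hypotheses of Theorem \ref{thm-abstract}(b).
\end{proof}

For invariant functions and discrete groups of rigid motions, we can say explicitly when this union is all of $R_G$. For $2a\le n$, write points of $\R^n$ as $(\theta,r,z)\in\R^a\times\R^a\times\R^{n-2a}$. Let $\mathcal W_a\le E(n)$ be the group of maps
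$$(\theta,r,z)\mapsto(\sigma\theta+b,\ |\sigma|r,\ \tau z),$$
where $b\in\R^a$, $\sigma$ is a signed permutation matrix, $|\sigma|$ is the underlying permutation matrix, and $\tau\in O(n-2a)$. Each direction $\theta_j$ of translation is paired with a spare direction $r_j$, into which it can be bent as in Example \ref{ex-rolling}.

\begin{theorem}
\label{thm-euclid}
Let $L=E(n)$ act on $X=\R^n$, and trivially on $Y=\R$. For a discrete $G\le E(n)$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\overline A_G=R_G$,
\item $G$ is a Chabauty limit of finite subgroups of $E(n)$,
\item $G$ is conjugate in $E(n)$ to a subgroup of $\mathcal W_a$ for some $a\le n/2$.
\end{enumerate}
In that case ReLU networks with one hidden layer suffice in (i).
\end{theorem}
\begin{proof}
The equivalence of (ii) and (iii) is proved in Appendix \ref{app-euclid}. For a finite group, invariant ReLU networks with one hidden layer are dense among invariant functions, by averaging the approximants of \cite{Les93}. So (ii) implies (i) and the last claim, by lower semicontinuity of $R$.

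Assume (i). We first build $f$ with $\Sym(f)=G$. Choose $x_0$ and $\epsilon>0$ with $|gx_0-x_0|>4\epsilon$ for all $g\in G\setminus\{1\}$, and complete $x_0$ to affinely independent points $x_0,\dots,x_n$ within $\epsilon$ of it. Place tent functions of distinct heights at these points, with disjoint supports of radius less than $\epsilon$. Let $f$ be the sum of their $G$-translates. A symmetry of $f$ permutes the peaks of each height. After composing with an element of $G$ it fixes $x_0$. It then fixes each $x_j$, the only peak of its height within $\epsilon$ of $x_0$, and so is the identity.

Now let $(f_i,G_i)\in A$ converge to $(f,G)$. Every limit point of the groups $\Sym(f_i)$ lies between $G$ and $\Sym(f)$, so $\Sym(f_i)\to G$. If infinitely many had positive dimension, a limit of unit vectors in their Lie algebras would generate a one-parameter subgroup of $G$. So they are eventually discrete, and hence finite by Proposition \ref{prop-tame}.
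\end{proof}

A lattice of translations of rank $d$ satisfies (iii) exactly when $2d\le n$. No crystallographic group does, although all of them are saturated. So at these groups periodic activations make the difference between universality and its failure.

\begin{example}
\label{ex-union}
Let $G=\Z^2$ translate the first two coordinates of $\R^3$. Bend the first direction into the third, as in Example \ref{ex-rolling}. This gives groups $C_m\times\Z\to G$, whose definable hulls $C_m\times\R$ tend to $\Z\times\R$. So $\Z\times\R\in\mathcal H(G)$, and likewise $\R\times\Z\in\mathcal H(G)$. By Corollary \ref{cor-tame}, $\overline A_G$ separates the orbits of $G$. Any group $G'$ with $\overline A_G\subseteq R_{G'}$ therefore preserves each orbit, and has $R_G\subseteq R_{G'}$. Yet $\overline A_G\ne R_G$, by Theorem \ref{thm-euclid}. Universality fails here in a way that no conclusion of the form $\overline A_G\subseteq R_{G'}$, such as that of \cite[Theorem 3.1]{Por22}, can detect.
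\end{example}

\section{Future work}
Theorem \ref{thm-main}(a) holds for all affine actions, but we prove its converse only for proper ones. Similarly, Theorem \ref{thm-euclid} is limited to discrete Euclidean groups, and it would be useful to have an equally explicit description of the cluster sets in Corollary \ref{cor-tame} for other groups.

Remark \ref{rem-mixing} raises the question of which tame gates can be combined with sine without losing Proposition \ref{prop-elementary}. We have not settled the case of GELU. By Theorem \ref{thm-closed}, the tradeoff extends at once to any class of functions whose symmetry groups are saturated.

Finally, all our results concern exact equivariance. At an unsaturated group, a successful model must leave our classes, for instance by running a reduction algorithm of unbounded length, or else be only approximately equivariant. How the size of such a model must grow with the range of group elements it respects is a natural next question.

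\appendix
\section{Completion of the proof of Theorem \ref{thm-euclid}}
\label{app-euclid}

\emph{(ii) implies (iii).} Let $\Phi_i\to G$ with $\Phi_i$ finite, and let $c_i$ be a point fixed by $\Phi_i$. By Jordan's theorem, $\Phi_i$ has a normal abelian subgroup $B_i$ of bounded index. Under the linear parts of $B_i$, decompose $\R^n$ orthogonally as $V_{i,0}\oplus V_{i,1}\oplus\dots\oplus V_{i,s}$, where $V_{i,0}$ is the sum of the invariant lines and the rest are the remaining isotypic components. On $V_{i,j}$ with $j\ge1$, the group $B_i$ acts by scalars for an orthogonal complex structure $J_{i,j}$, unique up to sign. The linear parts of $\Phi_i$ permute these spaces and respect the $J_{i,j}$ up to sign.

Let $c_{i,j}$ be the component of $c_i$ in $V_{i,j}$. After passing to a subsequence and renumbering, $s$ is constant, $|c_{i,j}|\to\infty$ for $1\le j\le a$, and $c_{i,j}$ is bounded for $j>a$. We may also assume that for $1\le j\le a$
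$$c_{i,j}/|c_{i,j}|\to u_j,\qquad J_{i,j}c_{i,j}/|c_{i,j}|\to v_j.$$
These $2a$ vectors are orthonormal.

Let $g\in G$ be the limit of $g_i\in\Phi_i$, with linear parts $O_i\to O$. Along a subsequence, the $O_i$ induce one permutation $\pi$ of the indices. Since $g_i(0)=c_i-O_ic_i$ is bounded, so is $c_{i,\pi(j)}-O_ic_{i,j}$. Hence $\pi$ preserves $\{1,\dots,a\}$, and
\begin{equation}
\label{eq-frame}
Ou_j=u_{\pi(j)},\qquad Ov_j=\pm v_{\pi(j)}.
\end{equation}
In particular $G$ acts by isometries on $\R^n/\Theta$, where $\Theta$ is the span of the $v_j$.

We claim this action has a fixed point. The squares in $B_i$ form a subgroup of index at most $2^n$. As in the proof of Theorem \ref{thm-closed}, a subsequence of these subgroups converges to some $G'$ of finite index in $G$. For $g\in G'$, take the $g_i$ above to be squares in $B_i$, and consider the components $d_{i,j}=c_{i,j}-O_ic_{i,j}$ of $g_i(0)$. We have $d_{i,0}=0$, and for $j>a$ the bound $|d_{i,j}|\le2|c_{i,j}|$ is independent of $g$. For $1\le j\le a$, the bounded vector $d_{i,j}$ lies in the span of $c_{i,j}$ and $J_{i,j}c_{i,j}$, and $\langle d_{i,j},c_{i,j}\rangle=|d_{i,j}|^2/2$. Its component along $c_{i,j}$ thus tends to zero.

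So the $G'$-orbit of the origin is bounded in $\R^n/\Theta$. The $G$-orbit is then bounded too, and its circumcenter is fixed. Move the origin to a point above this fixed point. All translation parts of $G$ now lie in $\Theta$, and \eqref{eq-frame} says that $G\le\mathcal W_a$ in an orthonormal basis beginning with $v_1,\dots,v_a,u_1,\dots,u_a$.

\medskip
\emph{(iii) implies (ii).} Let $G\le\mathcal W_a$, and write its elements as $(b(g),\sigma(g),\tau(g))$. By Bieberbach's theorem \cite[Chapter 4]{Thu97}, $G$ has a subgroup $\Lambda\cong\Z^d$ of finite index, on which we may assume $\sigma=1$. In particular $G$ has a finite presentation, with generators $g_1,\dots,g_k$. We first make $G$ rational, and then bend it.

The maps $b':G\to\R^a$ with $b'(gh)=b'(g)+\sigma(g)b'(h)$ correspond to the solutions of a finite homogeneous integer linear system in the values $b'(g_j)$. So $b$ is a pointwise limit of rational solutions $b_i$, and each $b_i(G)$ has bounded denominators.

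The closure of $\tau(G)$ has a torus $T$ as its identity component, and by \ref{A-finite} equals $T\Phi$ with $\Phi$ finite. Write $\tau(g_j)=t_j\varphi_j$ accordingly. For $t'\in T^k$, the relations of $G$ hold for the elements $t_j'\varphi_j$ exactly when $\kappa(t')=c$, for a certain continuous homomorphism $\kappa:T^k\to T^l$ and a certain $c\in(T\cap\Phi)^l$. The solution set is open in the closed subgroup $\kappa\inv((T\cap\Phi)^l)$, so torsion points are dense in it. A solution of order $\nu$ gives a homomorphism into the finite group $\{t\in T:t^\nu=1\}\,\Phi$. Hence $\tau$ is a pointwise limit of homomorphisms $\tau_i$ with finite image.

The homomorphisms $\alpha_i=(b_i,\sigma,\tau_i):G\to\mathcal W_a$ converge pointwise to the inclusion. Since $G$ is discrete, $b|_\Lambda$ extends to an injective linear map on $\R^d$, so the linear maps $b_i|_\Lambda$ are uniformly bounded below for large $i$. Thus for each compact subset of $\mathcal W_a$, only a fixed finite subset of $G$ can be mapped into it by these $\alpha_i$. It follows that $\alpha_i(G)\to G$. Limits of finite groups form a closed subset of $\Gamma$, so we may assume from now on that $b(G)\subseteq q\inv\Z^a$ for an integer $q$, and that $\tau(G)$ is finite.

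Let $m$ run through the factorials, and put $G_m=G\cdot m\Z^a$, where $m\Z^a$ translates $\theta$. The pure translations in $G$ form a subgroup $\Lambda_0\le q\inv\Z^a$ of finite index in $G$. The quotient $q\inv\Z^a/\Lambda_0$ is finitely generated abelian, so $\bigcap_m(\Lambda_0+m\Z^a)=\Lambda_0$. Hence the decreasing discrete groups $G_m$ have intersection $G$.

Use the complex coordinates $\zeta_j=r_j+\ii\theta_j$. Define a homomorphism $\iota_m:\mathcal W_a\to E(n)$ that fixes the linear elements and sends translation by $b$ to the rotation
$$\zeta_j\mapsto e^{2\pi\ii b_j/m}\Big(\zeta_j+\frac m{2\pi}\Big)-\frac m{2\pi}\qquad(j=1,\dots,a).$$
It kills $m\Z^a$, so $\iota_m(G)=\iota_m(G_m)$ is finite. As $m\to\infty$, $\iota_m$ tends to the inclusion uniformly on compact sets. So each element of $G$ is a limit of elements of $\iota_m(G)$.

Conversely, suppose $\iota_m(h_m)$ converges along a subsequence, with $h_m\in G_m$. We may choose $h_m$ with all $|b_j(h_m)|\le m/2$. The $j$-th coordinate of $\iota_m(h_m)(0)$ has modulus $\frac m\pi|\sin(\pi b_j/m)|\ge\frac2\pi|b_j|$, so the $h_m$ are bounded. They lie in the discrete group $G_1$, and are therefore constant along a further subsequence. That constant lies in $\bigcap_mG_m=G$ and is the limit. Hence $\iota_m(G)\to G$.\qed

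\end{document}
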